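# Nonautonomous Stochastic Search with an Unbounded Lyapunov Function: A Sharp Convergence Test

Claude

*Autonomous unpublished manuscript*

**Abstract** Ombach and Tarłowski proved, under compactness and continuity assumptions, that a scheme $X_t=T_t(X_{t-1},Y_t)$ converges in probability to the set of global minimizers if the expected cost never increases and strictly decreases at times with bounded gaps. We extend this theorem to schemes which descend only on an unbounded scale, such as the logarithm of the cost. Their expected cost may increase, and they may fail to converge almost surely. Given upper and lower bounds on second moments of the steps, subject to a monotonicity condition, we obtain an integral test for convergence in probability and a finite-time estimate. If the gaps are bounded, or the upper bound satisfies a doubling condition, the test is also necessary for the convergence of all schemes with the given bounds (the lower one taken up to a constant factor). The earlier theorem is a special case.

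**Keywords** Global optimization · Stochastic search · Lyapunov function · Controlled martingale · Integral test

**Mathematics Subject Classification** 90C15 · 60J20 · 60G42

A randomized method for minimizing a function $f$ can usually be written as $X_t=T_t(X_{t-1},Y_t)$, where $Y_t$ is a random input with distribution $\nu_t$. General convergence theorems for such methods rest on the descent inequality $\int f(T_t(x,y))\,\nu_t(\mathrm dy)\le f(x)$. Ombach (2007, 2008) treated autonomous schemes and Radwański (2007) cyclic ones. Ombach and Tarłowski (2012) allowed a compact family of methods and required the strict inequality only at times separated by bounded gaps. Their conditions were relaxed in Tarłowski (2011, 2014). Tarłowski (2017) also covered schemes, such as simulated annealing, for which $f(X_t)$ is not a supermartingale. To our knowledge, descent of $f$ is still needed there in the limit $t\to\infty$. We neither use nor generalize that last result.

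The descent inequality is stronger than convergence in probability requires. Suppose that $\min f=0$. One may ask only that the geometric mean of the cost should not increase or, more generally, that some function $V$ which is infinite at the minimizers should not decrease on average. The martingale convergence theorem then says nothing about convergence to the minimizers, and the algorithm may return to bad points infinitely often. We determine when it nevertheless converges in probability.

The answer is simplest for $V=1-\log f$ with steps of $V$ bounded by one. Suppose that at certain *active* times the root mean square gain in $V$ from level $v$ is at least a constant multiple of a nonincreasing function $\rho(v)$. If the active times have bounded gaps, then all such schemes converge in probability if and only if $\int^\infty\rho(v)\,\mathrm dv/v=\infty$. If $\rho$ is constant, then gaps of length $o(\log^2t)$ are allowed, and this cannot be improved to $O(\log^2t)$.

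The closest probabilistic results concern controlled martingales. For martingales with bounded steps and conditional variances between two positive constants, de la Rue (2002) and Gurel-Gurevich et al. (2014) bounded the probability of being near the origin at a given time. Armstrong and Zeitouni (2016) found the exact polynomial order of this probability, and Alexander (2013) studied walks that may stand still for limited periods. We take from Gurel-Gurevich et al. the idea of successive barriers and the control which is slow near the target and fast elsewhere. From Armstrong and Zeitouni we take the use of space–time test functions and the concatenation of deadlines. The functions $M$ and $N$ below are analogues of the boundary integrals of Feller (1952). What we add is the exact criterion when the variance bounds depend on the level, their ratio may tend to zero, and the lower bound holds only at prescribed times.

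Section 1 states the two main theorems. Sections 2 and 3 contain the tools, and Sect. 4 the proofs. In Sect. 5 we deduce the theorem of Ombach and Tarłowski. Section 6 evaluates the test in the logarithmic case. Section 7 presents an algorithm which converges in probability but almost surely fails to converge.

## 1

Let $A$ be a separable metric space and let $f:A\to\mathbb R$ be continuous, with $A^\star=\arg\min f\neq\emptyset$. Let $B$ be a Polish space and let $T_t:A\times B\to A$ be measurable. Let $X_0,Y_1,Y_2,\dots$ be independent, with $Y_t$ distributed according to $\nu_t$. We consider

$$X_t=T_t(X_{t-1},Y_t),\qquad t=1,2,\dots,\tag{1}$$

and ask whether

$$\lim_{t\to\infty}\operatorname{Prob}\big(\operatorname{dist}(X_t,A^\star)<\varepsilon\big)=1\quad\text{for every }\varepsilon>0.\tag{2}$$

A *gauge* is a measurable function $V:A\to[1,\infty]$ which is infinite exactly on $A^\star$ and is bounded on each set $\{x:\operatorname{dist}(x,A^\star)\ge\varepsilon\}$. For example, if $A$ is compact, $\min f=0$ and $f\le1$, then $1-\log f$ is a gauge.

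Fix a set $\Theta\subset\{1,2,\dots\}$ of active times and functions $a,b:[1,\infty)\to(0,\infty)$. We assume throughout that

$$a\le b,\qquad a(v)/v\ \text{ and }\ b(v)/v\ \text{ are nonincreasing}.$$

Put

$$M(v)=\int_1^v\frac{v-w}{a(w)}\,\mathrm dw,\qquad N(v)=\int_1^v\frac{w}{b(w)}\,\mathrm dw.$$

Both are convex increasing bijections of $[1,\infty)$ onto $[0,\infty)$. Informally, $M(v)$ active steps suffice to climb to level $v$, while a return from level $v$ takes at least $N(v)$ steps.

For real $k>0$, let $\ell_n(k)$ be the least integer $m\le n$ such that $(n-m,n]$ contains at least $k$ elements of $\Theta$. Put $\ell_n(k)=\infty$ if there is no such $m$. With $N^{-1}(\infty)=\infty$ and $1/\infty=0$, define

$$S(v)=N^{-1}\big(M(v)\big),\qquad S_n(v)=N^{-1}\big(\ell_n(M(v))\big),\qquad I_n=\int_2^\infty\frac{\mathrm dv}{S_n(v)}.$$

**Theorem 1** *Let $V$ be a gauge and let $0<\lambda\le1$. Assume:*

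(B) *$T_t(A^\star\times B)\subset A^\star$ for all $t$.*

*Assume also that there are measurable functions $\Delta_t:(A\setminus A^\star)\times B\to\mathbb R$ with*

$$V(x)+\Delta_t(x,y)\le\min\{V(T_t(x,y)),\,2V(x)\},\tag{3}$$

*such that for every $x\notin A^\star$:*

(V1) *$\int\Delta_t(x,y)^2\,\nu_t(\mathrm dy)\le b(V(x))$ for all $t$.*

(V2) *$\int\Delta_t(x,y)\,\nu_t(\mathrm dy)\ge0$ for all $t$.*

(V3) *$\int\Delta_t^+(x,y)^2\,\nu_t(\mathrm dy)\ge\lambda\,a(V(x))$ for all $t\in\Theta$.*

*Then there is $c>0$, depending only on $a,b,\lambda$, such that*

$$\operatorname{Prob}\big(V(X_n)\le v\big)\le2v\,e^{-cI_n}\qquad\text{for all }n\ge1,\ v\ge1.\tag{4}$$

*In particular, (2) holds under the condition*

(E) *$I_n\to\infty$ as $n\to\infty$.*

*Assume in addition:*

(U0) *For some $t_0$, any $t_0$ consecutive positive integers include an element of $\Theta$.*

*Then* (E) *is equivalent to*

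$$\int_2^\infty\frac{\mathrm dv}{S(v)}=\infty.\tag{5}$$

*Remark 1* Usually $\Delta_t$ is the increment of $V$. Inequality (3) allows large improvements to be truncated. No compactness and no continuity of $T_t$ are assumed. The proof uses only conditional expectations, so $T_t$ and $\nu_t$ may also depend on the past, provided $\Theta$ is deterministic.

The next theorem shows that (E) cannot be weakened. We call $b$ *doubling* if $\inf_v b(2v)/b(v)>0$. Every nondecreasing $b$ is doubling.

**Theorem 2** *Assume that* (U0) *holds or that $b$ is doubling. If* (E) *fails, then for some $\lambda\in(0,1]$ there is a scheme (1) which satisfies* (B)*, (3) and* (V1)–(V3)*, but not (2). It can be chosen so that:*

1. *$A\subset[0,1]$ is compact, $f(x)=x$, $A^\star=\{0\}$ and $V=1-\log f$.*
2. *All $T_t$ equal one continuous map $T$, and $\Delta_t(x,y)=V(T(x,y))-V(x)$. If $b$ is bounded, then $|\Delta_t|\le1$.*
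3. *The $\nu_t$ lie in a weakly compact set of measures satisfying* (V2)*. For $t\in\Theta$ they lie in a closed subset on which* (V2) *is strict.*

*Moreover, if $b$ is doubling, then, whether or not* (E) *holds, there are $\lambda,v^*,C>0$ such that for every $n$ some scheme with the properties* (B)*, (3),* (V1)–(V3) *and 1–3 satisfies*

$$\operatorname{Prob}\big(V(X_n)\le v^*\big)\ge\tfrac12e^{-CI_n}.\tag{6}$$

To prove Theorem 1 we go backwards from time $n$ through stages attached to the levels $r=v,2v,4v,\dots$. Each stage reduces the bound in (4) by a fraction of order $r/S_n(\kappa r)$, for a constant $\kappa$. The scheme in Theorem 2 loses no more than such a fraction at each stage.

## 2

We first record some elementary facts. By convexity, $M(v)/v$ and $N(v)/v$ are nondecreasing. Hence, for $C\ge1$,

$$CM(v)\le M(Cv),\qquad N^{-1}(Cm)\le CN^{-1}(m).\tag{7}$$

Since $a\le b$ and $\ell_n(k)\ge k$, we also have

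$$N(v)\le M(2v),\qquad S_n(v)\ge S(v)\ge v/2\quad(v\ge2).\tag{8}$$

In the rest of this section we assume (B), (3) and (V1)–(V3). We write $Z_t=V(X_t)$, and $\mathcal F_t$ denotes the $\sigma$-field generated by $X_0,Y_1,\dots,Y_t$. Replacing $\Delta_t$ by $\max\{\Delta_t,1-V(x)\}$ preserves all the assumptions, so we may suppose that $V(x)+\Delta_t(x,y)\ge1$.

Define

$$\Psi(u)=\begin{cases}1-u/4,&u\le2,\\ 1/u,&u\ge2.\end{cases}$$

This function is positive, decreasing, convex and $C^1$, with $|\Psi'(u)|=\max\{u,2\}^{-2}$. Put
$$R(u,u')=\Psi(u')-\Psi(u)-\Psi'(u)(u'-u).$$

**Lemma 1**

1. *If $u\ge0$ and $u'\ge-1$, then $R(u,u')\le2|\Psi'(u)|(u'-u)^2$.*
2. *The function $(1+u)^{1/4}\Psi(u)$ is nonincreasing on $[0,\infty)$.*

*Proof* If $u\le2$, then $R\le(u'-u)^2/8$, because $\Psi'$ is $\frac14$-Lipschitz. If $u,u'\ge2$, then $R=(u'-u)^2/(u^2u')$. In the remaining case $u=2+\alpha$ and $u'=2-\beta$ with $\alpha\ge0$ and $0\le\beta\le3$, and
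$$u^2R=\alpha^2/2+\alpha\beta+\alpha^2\beta/4\le2(\alpha+\beta)^2.$$
For statement 2, note that $-\Psi'/\Psi$ equals $1/(4-u)$ on $[0,2]$ and $1/u$ on $[2,\infty)$. Both are at least $1/(4(1+u))$. □

For $m=0,1,\dots$ let $\sigma_m=N^{-1}(12m)+12b(1)$. The integrand $w/b(w)$ defining $N$ is nondecreasing and at least $1/b(1)$. This gives $\sigma_{m+1}-\sigma_m\le12b(1)$, so $N^{-1}(12m+12)\le\sigma_m$. Consequently

$$12\,\frac{b(\sigma_m)}{\sigma_m}\le\sigma_{m+1}-\sigma_m\le\sigma_m.\tag{9}$$

For $r\ge1$ define

$$\Phi_{r,m}(z)=\min\Big\{1,\ \Psi\Big(\frac{z-r}{r+\sigma_m}\Big)\Big\},\qquad\Phi_{r,m}(\infty)=0.$$

This function equals $1$ for $z\le r$. It is nonincreasing in $z$ and nondecreasing in $m$.

**Lemma 2** *For all $r\ge1$, $m\ge0$ and $t\ge1$,*
$$\mathbb E\big[\Phi_{r,m}(Z_t)\mid\mathcal F_{t-1}\big]\le\Phi_{r,m+1}(Z_{t-1}).$$

*Proof* Condition on $X_{t-1}=x$ and put $z=V(x)$. The claim is trivial for $z\le r$, and it follows from (B) for $z=\infty$. For $r<z<\infty$ put
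$$h=r+\sigma_m,\quad h'=r+\sigma_{m+1},\quad u=\frac{z-r}{h},\quad u'=u+\frac{\Delta_t(x,y)}{h}.$$
Then $-1\le u'\le(2z-r)/h$. By (3) and (V2), the conditional expectation is at most
$$\int\Psi(u')\,\mathrm d\nu_t\le\Psi(u)+\int R(u,u')\,\mathrm d\nu_t.$$

If $z\le h+r/2$, then $u,u'\le2$. Thus $R=0$, and the claim follows.

Otherwise $z\ge\sigma_m$ and $z\ge3r/2$, so $z/h\le3u$. By Lemma 1, (V1) and (9),
$$\int R\,\mathrm d\nu_t\le2|\Psi'(u)|\frac{b(z)}{h^2}\le6|\Psi'(u)|\,\frac uh\,\frac{b(\sigma_m)}{\sigma_m}\le|\Psi'(u)|\,u\,\frac{h'-h}{h'}.$$
By convexity, the last expression is at most $\Psi(uh/h')-\Psi(u)$. Finally, $\Psi(uh/h')=\Phi_{r,m+1}(z)$. □

**Lemma 3** *Let $r\ge1$, and let $0\le p<q$ be integers such that $(p,q]$ contains $k\ge8M(2r)/\lambda$ active times. Then*
$$\operatorname{Prob}\big(Z_t\ge r\text{ for some }t\in[p,q]\mid\mathcal F_p\big)\ge\tfrac12.$$

*Proof* We have $M''=1/a\ge1/(2a(z))$ almost everywhere on $[z,2z]$. Hence, for $1\le z+\Delta\le2z$,
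$$M(z+\Delta)\ge M(z)+M'(z)\Delta+\frac{(\Delta^+)^2}{4a(z)}.$$
Let $G=(M(2r)-M)^+$, with $G(\infty)=0$. This function is nonincreasing and equals $M(2r)-M$ on $[1,2r]$. By (3), (V2) and (V3), on the event $\{Z_{t-1}<r\}$ we get
$$\mathbb E[G(Z_t)\mid\mathcal F_{t-1}]\le G(Z_{t-1})-\tfrac\lambda4\mathbf 1_\Theta(t).$$
Let $\tau$ be the first $t\ge p$ with $Z_t\ge r$. Summing up to $\min\{\tau,q\}$ gives $\frac{\lambda k}4\operatorname{Prob}(\tau>q\mid\mathcal F_p)\le M(2r)$. □

These lemmas give the estimate for a single stage.

**Proposition 1** *Let $r\ge1$ and $0\le m<m'\le n$. Assume that $(n-m',n-m]$ contains at least $8M(6r)/\lambda$ active times, and put $\delta=r/(r+\sigma_{m'})$. Then*
$$\mathbb E\big[\Phi_{r,m}(Z_{n-m})\mid\mathcal F_{n-m'}\big]\le(1+\delta)^{-1/4}\,\Phi_{2r,m'}(Z_{n-m'}).$$

*Proof* Denote the left side by $W$ and put $z=Z_{n-m'}$. By Lemma 2, $\Phi_{r,n-t}(Z_t)$, $t\le n$, is a supermartingale. Thus $W\le\Phi_{r,m'}(z)$, which settles the case $z=\infty$.

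If $2r<z<\infty$, put $u=(z-r)/(r+\sigma_{m'})$ and $\bar u=(z-2r)/(2r+\sigma_{m'})$. Then $1+u=(1+\delta)(1+\bar u)$. By Lemma 1,
$$W\le\Psi(u)\le(1+\delta)^{-1/4}\Psi(\bar u),$$
as required.

If $z\le2r$, stop the supermartingale at the first $t\ge n-m'$ with $Z_t\ge3r$, or at $n-m$ if that comes earlier. By Lemma 3, the level $3r$ is reached with conditional probability at least $\frac12$. In that case the stopped value is at most $\Phi_{r,m'}(3r)=1-\delta/2$, and otherwise it is at most $1$. Hence
$$W\le1-\delta/4=\Psi(\delta)\le(1+\delta)^{-1/4}.$$
This is the claim, since $\Phi_{2r,m'}(z)=1$. □

## 3

We now prepare the birth and death chains used for Theorem 2. For $k\ge0$ let $v_k=k+1$ if $b$ is bounded, and $v_k=2^k$ otherwise. Put $d_k=v_{k+1}-v_k$. In both cases $d_k\le d_{k+1}\le2d_k$ and $d_k\le v_k$, and every power of $2$ is one of the $v_k$. Since $b(v)\le b(1)v$, the number
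$$L=\max\Big\{1,\ \sup_kb(v_k)/d_k^2\Big\}$$
is finite. Let $0<\lambda\le1/(3L)$.

Put $\omega_k=1+1/(k+1)$ and define
$$s_0=0,\qquad s_{k+1}-s_k=\omega_kd_k=1/c_k,\qquad c_{-1}=0.$$
Then $v_k-1\le s_k\le2v_k$ and $c_{k-1}\le2c_k$. Also $s_k\ge v_k/2$ for $k\ge1$.

A *move* from $k$ leads to $k+1$ with probability $c_k/(c_k+c_{k-1})\ge\frac13$, and to $k-1$ otherwise. A move from $k\ge1$ preserves the mean of $s$. Since $\omega_k$ strictly decreases, every move strictly increases the mean of $v$. Let
$$\pi_k=\frac{b(v_k)}{Ld_k^2},\qquad\pi_k'=\frac{3\lambda a(v_k)}{d_k^2},$$
so that $0<\pi'_k\le\pi_k\le1$.

The *fast chain* makes a move from $k$ with probability $\pi_k$ and otherwise stays at $k$. For $j\in\{1,2,\dots,\infty\}$ and $\gamma\in\{0,1\}$, let $P_{j,\gamma}$ be the kernel obtained by replacing $\pi_k$ with $\gamma\pi_k'$ on the set $D_j=\{k:v_k\le2^j\}$. Under $P_{j,\gamma}$, the increment $\Delta$ of $v$ from state $k$ satisfies

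$$|\Delta|\le d_k\le v_k,\quad\mathbb E\Delta^2\le b(v_k),\quad\mathbb E\Delta\ge0,\quad\mathbb E(\Delta^+)^2\ge\gamma\lambda a(v_k).\tag{10}$$

Moreover, $\mathbb E\Delta>0$ if $\gamma=1$.

Put $\mu_k=(c_k+c_{k-1})/\pi_k$ and $\mu'_k=(c_k+c_{k-1})/\pi'_k$. We have $1/(2d_k)\le c_k+c_{k-1}\le3/d_k$. The monotonicity of $b(v)/v$ and $a(v)/v$ therefore gives

$$v_k\mu_k\le3L\big(N(v_{k+1})-N(v_k)\big),\qquad\mu_k'\ge\frac1{12\lambda}\int_{v_{k-1}}^{v_k}\frac{\mathrm dw}{a(w)}\qquad(k\ge1).\tag{11}$$

Let $\psi(k,m)$ be the probability that the fast chain started at $k$ visits $0$ at one of the times $0,\dots,m$.

**Lemma 4** *For $k\ge0$ and $m\ge1$ we have $1-\psi(k,m)\le300L^2s_k/N^{-1}(m)$.*

*Proof* Choose $K$ with $v_K\le N^{-1}(m)<v_{K+1}$. Then $N^{-1}(m)\le2v_K$. The claim is trivial for $k=0$. It is also trivial for $k\ge\max\{K,1\}$, where $s_k\ge N^{-1}(m)/4$.

Let $0<k<K$ and let $\tau$ be the hitting time of $\{0,K\}$. The chain reaches $K$ before $0$ with probability $s_k/s_K\le2s_k/v_K$. By the gambler's ruin formula, the expected number of times $t<\tau$ spent at $l$ is
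$$\mathcal G(k,l)=\mu_l\,\frac{s_{\min\{k,l\}}\,(s_K-s_{\max\{k,l\}})}{s_K}\le\mu_l\min\{s_k,s_l\}.$$
Since $\tau^2\le2\sum_{t<\tau}(\tau-t)$, the Markov property gives
$$\mathbb E\tau^2\le2\sum_{0<l,i<K}\mathcal G(k,l)\mathcal G(l,i)\le4s_k\sum_{0<l<K}\mu_l\sum_{0<i\le l}s_i\mu_i.$$
By (11) and the monotonicity of $N(v)/v$, the inner sum is at most $6LN(v_{l+1})\le12Lv_lm/v_K$. Also $\sum_{0<l<K}v_l\mu_l\le3Lm$. Thus $\mathbb E\tau^2\le144L^2s_km^2/v_K$, and
$$1-\psi(k,m)\le\frac{2s_k}{v_K}+\frac{\mathbb E\tau^2}{m^2}\le\frac{146L^2s_k}{v_K}\le\frac{300L^2s_k}{N^{-1}(m)}.\qquad\square$$

**Lemma 5** *Let $j<\infty$. Start a chain in $D_j$ and apply a fixed finite sequence of the kernels $P_{j,0}$ and $P_{j,1}$, the latter at most $2M(2^j)/\lambda$ times. Then the final state $\xi$ satisfies $\mathbb Es_\xi\le28\cdot2^j$.*

*Proof* Let $v_K=2^j$ and $\bar\mu=\mu_0'+\dots+\mu_K'$. By (11), $\bar\mu\ge M(2^j)/(12\lambda2^j)$. Define $H(0)=0$ and
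$$H(k+1)-H(k)=c_k^{-1}\min\{1,(\mu_0'+\dots+\mu_k')/\bar\mu\}.$$
Then $s_k-s_K\le H(k)\le s_k$. Under $P_{j,1}$ the mean increment of $H$ is $1/\bar\mu$ on $D_j$ and $0$ elsewhere. Under $P_{j,0}$ it is $0$ everywhere. Hence
$$\mathbb Es_\xi\le2s_K+\frac{2M(2^j)}{\lambda\bar\mu}\le4\cdot2^j+24\cdot2^j.\qquad\square$$

## 4

*Proof of Theorem 1* Fix $n$ and $v$. For $j\ge0$ put
$$r_j=2^jv,\qquad k_j=\lceil8M(6r_j)/\lambda\rceil,\qquad\kappa=12\Big(\frac8\lambda+\frac1{M(6)}\Big).$$
By (7),
$$k_0+\dots+k_j\le\frac\kappa6M(6r_j)\le M(\kappa r_j).\tag{12}$$
Let $m_0=0$ and $m_{j+1}=\ell_n(k_0+\dots+k_j)$. Let $J$ be the first $j$ with $m_{j+1}=\infty$. For $j<J$, the interval $(n-m_{j+1},n-m_j]$ contains exactly $k_j$ active times. Put $\delta_j=r_j/(r_j+\sigma_{m_{j+1}})\in(0,1)$. Applying Proposition 1 $J$ times, we obtain
$$\operatorname{Prob}(Z_n\le v)\le\mathbb E\,\Phi_{r_0,0}(Z_n)\le\prod_{j<J}(1+\delta_j)^{-1/4}\le\exp\Big(-\frac18\sum_{j<J}\delta_j\Big).$$

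By (7) and (12), $\sigma_{m_{j+1}}\le12(1+b(1))S_n(\kappa r_j)$. By (8), $r_j\le S_n(\kappa r_j)$. With $C_1=13+12b(1)$, the monotonicity of $S_n$ gives
$$\delta_j\ge\frac{r_j}{C_1S_n(\kappa r_j)}\ge\frac1{C_1\kappa}\int_{\kappa r_j}^{\kappa r_{j+1}}\frac{\mathrm dw}{S_n(w)}.$$
By (12), $S_n=\infty$ on $[\kappa r_J,\infty)$. Put $c=1/(8C_1\kappa)$. Using (8) on $[2,\kappa v]$, we conclude that
$$\operatorname{Prob}(Z_n\le v)\le\exp\Big(-c\int_{\kappa v}^\infty\frac{\mathrm dw}{S_n(w)}\Big)\le(\kappa v)^{2c}e^{-cI_n}\le2v\,e^{-cI_n}.$$
This is (4). Each set $\{x:\operatorname{dist}(x,A^\star)\ge\varepsilon\}$ lies in a set $\{V\le v\}$, so (E) implies (2).

Since $S_n\ge S$, condition (E) always implies (5). Conversely, assume (U0). Then $\ell_n(k)\le t_0\lceil k\rceil$ whenever $n\ge t_0\lceil k\rceil$. By (7), for each $v\ge2$ and all large $n$,
$$S_n(v)\le t_0\big(1+1/M(2)\big)S(v).$$
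Fatou's lemma shows that (5) implies (E). □

*Proof of Theorem 2* We use the notation of Sect. 3 and put $C_2=28\cdot300L^2$.

*Step 1.* We choose $\lambda\le1/(3L)$ and $j_0\ge2$ such that $M(2^{j_0})\ge1$ and
$$N^{-1}\big(M(2^{j-1})/\lambda\big)\ge2C_22^j\qquad\text{for all }j>j_0.\tag{13}$$

If (U0) holds and (E) fails, then the integral in (5) is finite. As $S$ is increasing, this gives $S(v)/v\to\infty$. We take $\lambda=1/(3L)$ and $j_0$ large.

If $b(2w)\ge\eta b(w)$ for all $w$ and some $\eta>0$, then a change of variables gives $N(2w)-N(2)\le(4/\eta)N(w)$. Thus $N(2w)\le(1+4/\eta)N(w)$ for $w\ge2$. By iteration and (8), for small $\lambda$ we have
$$N(8C_2w)\le N(w)/\lambda\le M(2w)/\lambda\qquad(w\ge2).$$
Taking $w=2^{j-2}$ gives (13).

*Step 2.* Fix a deadline $n$, and put $t_j=\ell_n(M(2^j)/\lambda)$ for $j\ge j_0$. For $1\le m\le n$, let $j(m)$ be the least $j\ge j_0$ with $m\le t_j$. The *plan for $n$* is the chain $\xi_t$ whose step number $t=n-m+1$ uses the kernel $P_{j(m),\mathbf 1_\Theta(t)}$. By the definition of $\ell_n$,
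$$\#\big(\Theta\cap(n-m,n]\big)\le\lceil M(2^{j(m)})/\lambda\rceil\le2M(2^{j(m)})/\lambda.\tag{14}$$

For $j>j_0$ let $\varepsilon_j=C_22^j/N^{-1}(t_{j-1})$. By (13), $\varepsilon_j\le\frac12$. Moreover,
$$\sum_{j>j_0}\varepsilon_j\le C_2\sum_{j>j_0}\frac{2^j}{S_n(2^{j-1})}\le4C_2I_n.\tag{15}$$
Put $v^*=56\cdot2^{j_0}+1$. Let $W(k,m)$ be the probability that $v_{\xi_n}\le v^*$ when the plan is started from state $k$ at time $n-m$. We prove by induction on $j(m)$ that
$$W(k,m)\ge\tfrac12\,\psi(k,m)\prod_{j_0<j\le j(m)}(1-\varepsilon_j).\tag{16}$$

Let $j(m)=j_0$. The chain evolves as the fast chain until it enters $D_{j_0}$. It therefore enters $D_{j_0}$ by time $n$ with probability at least $\psi(k,m)$. Given the time and place of entry, (14), Lemma 5 and Markov's inequality show that $s_{\xi_n}\le56\cdot2^{j_0}$ with probability at least $\frac12$. This proves (16) in this case.

Let $j=j(m)>j_0$ and $\bar m=t_{j-1}$. Then $1\le\bar m<m$ and $j(\bar m)<j$. Between the times $n-m$ and $n-\bar m$ only the kernels $P_{j,0}$ and $P_{j,1}$ are used. Let $F$ be the event that the chain is in $D_j$ at some time in $[n-m,n-\bar m]$. Until it enters $D_j$ it evolves as the fast chain and avoids $0$. Hence
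$$\psi(k,m)\le\operatorname{Prob}(F)+\mathbb E\big[\psi(\xi_{n-\bar m},\bar m)\mathbf 1_{F^c}\big].$$
Lemma 4, together with (14) and Lemma 5 applied from the time of entry, gives
$$\mathbb E\big[\psi(\xi_{n-\bar m},\bar m)\mathbf 1_F\big]\ge(1-\varepsilon_j)\operatorname{Prob}(F).$$
Thus $\mathbb E\,\psi(\xi_{n-\bar m},\bar m)\ge(1-\varepsilon_j)\psi(k,m)$. Since $W(k,m)=\mathbb E\,W(\xi_{n-\bar m},\bar m)$, the induction is complete.

As $1-\varepsilon\ge e^{-2\varepsilon}$ on $[0,\frac12]$, (15) and (16) yield
$$W(k,m)\ge\tfrac12\,\psi(k,m)\,e^{-8C_2I_n}.\tag{17}$$

*Step 3.* Suppose that (E) fails. Then there is $I<\infty$ with $I_n\le I$ for infinitely many $n$. Put $n_0=0$. By Lemma 4, we can choose $n_1<n_2<\cdots$ among these $n$ so that $\psi(k,n_{i+1}-n_i)\ge\frac12$ for all $k\le n_i$. Start from $\xi_0=0$, and use the plan for $n_{i+1}$ at the steps in $(n_i,n_{i+1}]$. Since $\xi_{n_i}\le n_i$, (17) gives
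$$\operatorname{Prob}\big(v_{\xi_{n_i}}\le v^*\big)\ge\tfrac14e^{-8C_2I}\qquad\text{for all }i\ge1.\tag{18}$$

*Step 4.* It remains to write these chains in the form (1). Let $x_k=e^{1-v_k}$ and $A=\{0,x_0,x_1,\dots\}$. With $f(x)=x$ and $V=1-\log f$ we have $V(x_k)=v_k$. Let $B$ be the compact space of sequences $(y_k)_{k\ge0}$ with $y_k\in\{-1,0,1\}$ and $y_0\ge0$. Define
$$T(x_k,y)=x_{k+y_k},\qquad T(0,y)=0.$$
This map is continuous and satisfies (B).

Let $\nu_{j,\gamma}$ be the product measure on $B$ whose $k$th factor is the law of the displacement from $k$ under $P_{j,\gamma}$. Each factor is eventually constant in $j$, so $\nu_{j,\gamma}\to\nu_{\infty,\gamma}$ weakly. Hence the set of all $\nu_{j,\gamma}$ is compact, and the subset with $\gamma=1$ is closed.

Take $X_0=x_0$, and let $\nu_t$ correspond to the kernel used at step $t$. Then $(X_t)$ has the law of $(x_{\xi_t})$. Conditions (3) and (V1)–(V3) and the remaining claims in 1–3 follow from (10) and the sentence after it. By (18), (2) fails.

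For (6), use the plan for $n$, continued by $P_{\infty,\mathbf 1_\Theta(t)}$ for $t>n$, and apply (17) with $k=0$ and $m=n$. □

## 5

We now show that Theorem 1 contains Theorem 1 of Ombach and Tarłowski (2012). In that theorem $A$ is compact, and the pairs $(T_t,\nu_t)$ belong to a set $U$ which is compact for uniform convergence of maps and weak convergence of measures. A closed subset $U_0\subset U$ is given. Every $(T,\nu)\in U$ satisfies (B) and the following conditions:

(A) For each $x$, the map $T$ is continuous at $(x,y)$ for $\nu$-almost every $y$.

(C1) $\int f(T(x,y))\,\nu(\mathrm dy)\le f(x)$ for $x\notin A^\star$.

(C2) This inequality is strict if $(T,\nu)\in U_0$.

Finally, $\Theta=\{t:(T_t,\nu_t)\in U_0\}$ satisfies (U0). The conclusion is (2), together with almost sure convergence when the cost is nonincreasing along every path.

**Theorem 3** *Under these assumptions there are a gauge $V$ and functions $a$, $b$, $\Delta_t$ satisfying (3),* (V1)–(V3) *with $\lambda=1$, and* (E)*.*

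*Proof* We may assume that $f$ is nonconstant, and then that $\min f=0$ and $\max f=1$. The integral in (C1) is jointly continuous in $((T,\nu),x)\in U\times A$. This is Proposition 1 of Ombach and Tarłowski (2012), applied to Dirac measures. By compactness and (C2), the function
$$g(\zeta)=\inf\Big\{1-\frac1{f(x)}\int f(T(x,y))\,\nu(\mathrm dy):\ (T,\nu)\in U_0,\ f(x)\ge e^{-\zeta}\Big\},\qquad\zeta\ge0,$$
takes values in $(0,1]$. It is clearly nonincreasing.

Let $\beta:[0,\infty)\to(0,\frac12]$ be continuous and nonincreasing. Suppose that $\beta(\zeta)e^{\zeta/2}$ is nondecreasing and that $\Gamma(\zeta)=1+\int_0^\zeta\beta$ is unbounded. Define
$$V=\Gamma(-\log f),\qquad a(\Gamma(\zeta))=\beta(\zeta)^2g(\zeta)^2,\qquad b(\Gamma(\zeta))=8\beta(\zeta)^2.$$
Then $V$ is a gauge, and $a\le b$ are nonincreasing. For $x\notin A^\star$ put
$$\zeta=-\log f(x),\qquad Q=f(T_t(x,y))/f(x),\qquad\Delta_t=2\beta(\zeta)\big(1-\sqrt Q\big).$$
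For either sign of $\log Q$, and also for $Q=0$, we have
$$V(T_t(x,y))-V(x)=\int_0^{-\log Q}\beta(\zeta+w)\,\mathrm dw\ge\beta(\zeta)\int_0^{-\log Q}e^{-w/2}\,\mathrm dw=\Delta_t.$$
Since $\Delta_t\le1\le V(x)$, (3) holds. Furthermore,
$$\Delta_t^2\le4\beta(\zeta)^2(1+Q),\qquad\Delta_t\ge\beta(\zeta)(1-Q).$$
Thus (C1) gives (V1) and (V2). For $t\in\Theta$ we get $\int\Delta_t^+\,\mathrm d\nu_t\ge\beta(\zeta)g(\zeta)$, and (V3) follows from the Cauchy–Schwarz inequality.

It remains to choose $\beta$ so that (5) holds. Start with $\zeta_0=0$ and $\beta(0)=\frac12$. Suppose that $\beta$ is defined on $[0,\zeta_i]$ and that $\Gamma(\zeta_i)=4^i$. Then $M(4^i)$ is already determined. Put $\zeta_i'=\zeta_i+4M(4^i)$ and
$$\beta(\zeta)=\beta(\zeta_i)e^{-(\zeta-\zeta_i)/2}\qquad\text{for }\zeta_i\le\zeta\le\zeta_i'.$$
On this interval $\Gamma$ increases by at most $1$. Now keep $\beta$ constant up to the point $\zeta_{i+1}$ at which $\Gamma=4^{i+1}$. As $\beta\le\frac12$, we have $\zeta_i\to\infty$, so $\beta$ has all the required properties.

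We have $N(\Gamma(\zeta))=\int_0^\zeta\Gamma/(8\beta)\ge\zeta/4$. Therefore $S(4^i)\le\Gamma(\zeta_i')\le2\cdot4^i$. The integral of $1/S$ over each interval $[4^{i-1},4^i]$ is then at least $\frac38$. This proves (5), and hence (E). □

*Remark 2* By (B) and (C1), $f(X_t)$ is a bounded supermartingale. As is well known, this turns (2) into almost sure convergence, with no pathwise monotonicity. Thus both conclusions of the earlier theorem follow.

*Remark 3* Conditions (A) and (C2) and the compactness of $U$ were used only to obtain $g>0$. Also, under (C1) it suffices that $\Theta$ be infinite. To see this, group the steps into blocks, each starting at an active time. Every block multiplies the expected cost from $x$ by at most $1-g(-\log f(x))$. The proof above and Theorem 1 apply to the scheme of blocks, with all times active, and Remark 2 extends the convergence to the whole sequence. We claim no novelty for these refinements of the supermartingale case; compare Tarłowski (2011, 2014).

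## 6

In this section $b\equiv1$ and $a=\rho^2$, where $\rho:[1,\infty)\to(0,1]$ is nonincreasing. Since $b$ is doubling, Theorems 1 and 2 show that (E) is necessary and sufficient for (2) to hold for all schemes satisfying (B), (3) and (V1)–(V3) with some $\lambda$.

The basic instance is the following. Let $A$ be compact, $\min f=0$ and $f\le1$, and suppose that one step changes $f$ by a factor in $[e^{-K},e^K]$. Take $V=1-K^{-1}\log f$, and let $\Delta_t$ be its increment. Then (3) and (V1) hold, and (V2) reads
$$\int\log f(T_t(x,y))\,\nu_t(\mathrm dy)\le\log f(x).$$
By Jensen's inequality this is weaker than (C1).

**Theorem 4** *Let $b\equiv1$ and $a=\rho^2$ be as above.*

1. *Under* (U0)*, condition* (E) *holds if and only if $\int_1^\infty\rho(v)\,\mathrm dv/v=\infty$.*
2. *Let $\rho\equiv1$ and let $\Theta=\{\theta_1<\theta_2<\cdots\}$ be infinite. If $\theta_{i+1}-\theta_i=o(\log^2\theta_i)$, then* (E) *holds. It fails for some $\Theta$ with $\theta_{i+1}-\theta_i\sim\log^2\theta_i$.*

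*Proof* Here $N^{-1}(m)=\sqrt{1+2m}$. For $v\ge2$,
$$\frac{v^2}{4\rho(v/2)^2}\le2M(v)\le\frac{(v-1)^2}{\rho(v)^2},\qquad\text{so}\qquad\frac{\rho(v)}v\le\frac1{S(v)}\le\frac{2\rho(v/2)}v.$$
This proves statement 1.

Now let $\rho\equiv1$, so that $M(v)=(v-1)^2/2$. Under the gap assumption there are positive integers $g_n=o(\log^2n)$ such that any $g_n$ consecutive integers in $[1,n]$ meet $\Theta$. For $2\le v\le\sqrt{n/g_n}$ we have $\ell_n(M(v))\le g_nv^2$, and so $S_n(v)\le v\sqrt{3g_n}$. Hence
$$I_n\ge(3g_n)^{-1/2}\log\big(\tfrac12\sqrt{n/g_n}\big)\longrightarrow\infty.$$

For the last claim take $\theta_i=\lceil i\log^2i\rceil$, now indexed by $i\ge2$. Let $n=\theta_i-1$ with $i\ge3$. For integers $1\le k\le i-2$,
$$\ell_n(k)=\theta_i-\theta_{i-k}\ge k\log^2i-1,$$
and $\ell_n(k)=\infty$ for larger $k$. Thus $S_n(v)\ge(v-1)(\log i)/\sqrt2$, and $S_n(v)=\infty$ when $v-1>\sqrt{2i}$. Therefore $I_n\le\log(2i)/(\sqrt2\log i)$, which is bounded in $i$. □

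*Remark 4* For $\rho(v)=(1+\log v)^{-\alpha}$, the condition in statement 1 holds exactly when $\alpha\le1$. By Theorem 2, the theorem of Ombach and Tarłowski therefore becomes false if $f$ is simply replaced by $\log f$ in (C1) and (C2), even when $U_0=U$.

*Remark 5* Statement 1 involves the square root of the variance ratio $a/b$. This differs from the power $1/4$ stated for small constant ellipticity in formula (1.11) of Armstrong and Zeitouni (2016). Our proofs do not use that formula.

## 7

We finish with a search for the roots of a polynomial which uses no selection except a feasibility check. Its steps resemble the walk on spheres of Muller (1956).

Let $p$ be a nonconstant complex polynomial with simple roots. Put $f=|p|$, $A=\{x\in\mathbb C:f(x)\le1\}$ and $V=1-\log f$. Choose $\Lambda\ge1$ such that $|p'|\le\Lambda$ within distance $1$ of $A$. Let $\rho:[1,\infty)\to(0,\frac12]$ be nonincreasing. Let $r_t:A\to(0,\frac12]$ be arbitrary measurable functions with $r_t(x)\ge\rho(V(x))$ for $x\notin A^\star$.

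**Algorithm**

0. Fix a point $X_0\in A\setminus A^\star$ and set $t=1$.
1. Draw $Y_t$ uniformly from the unit circle, and put $Q_t=X_{t-1}+r_t(X_{t-1})f(X_{t-1})Y_t/\Lambda$.
2. Let $X_t=Q_t$ if $Q_t\in A$, and $X_t=X_{t-1}$ otherwise. Increase $t$ and return to Step 1.

**Theorem 5** *If $\int_1^\infty\rho(v)\,\mathrm dv/v=\infty$, then (2) holds. Nevertheless,*
$$\operatorname{Prob}\big(\operatorname{dist}(X_t,A^\star)\to0\big)=0,$$
*and the expected cost strictly increases in one step from every $x$ with $0<f(x)\le1/e$.*

*Proof* Condition (B) is clear. Let $\nu$ be the uniform distribution on the circle, and fix $x\in A\setminus A^\star$ and $r\in(0,\frac12]$. For $|y|\le1$, the ratio $p(x+rf(x)y/\Lambda)/p(x)$ lies within distance $\frac12$ of $1$. Hence
$$D(y)=-\log\big|p(x+rf(x)y/\Lambda)/p(x)\big|$$
is a nonconstant harmonic function near the closed unit disc, with $|D|\le\log2$ and $\int D\,\mathrm d\nu=D(0)=0$.

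The increment $\Delta$ of $V$ equals $D$, except that a rejection replaces a negative value by $0$. This gives (3), (V1) with $b\equiv1$, (V2), and $\Delta^+=D^+$.

The function $q(x,r)=\int(D^+)^2\,\mathrm d\nu$ is positive and continuous. The first Fourier coefficient of $D$ on the circle has modulus $r|p'(x)|/(2\Lambda)$. This modulus is at most $\int|D|\,\mathrm d\nu=2\int D^+\,\mathrm d\nu$, so
$$q(x,r)\ge\big(r|p'(x)|/(4\Lambda)\big)^2.$$
Since the roots are simple, $|p'|$ is bounded away from zero on $\{V\ge\bar v\}$ for some $\bar v$. On the compact set $\{V\le\bar v\}\times[\rho(\bar v),\frac12]$ the function $q$ has a positive minimum. Hence (V3) holds at all times with $a=\rho^2$ and some $\lambda>0$. Theorems 1 and 4 give (2).

If $0<f(x)\le1/e$, that is, $2\le V(x)<\infty$, no candidate is rejected. The expected new cost is then $f(x)\int e^{-D}\,\mathrm d\nu>f(x)$, by Jensen's inequality. Moreover, $V(X_t)$, started at any fixed time and stopped on entering $[1,2)$, is a nonnegative martingale. It therefore has a finite limit almost surely. Taking a union over the starting times, we see that $V(X_t)\to\infty$ has probability zero. □

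By Remark 2, this algorithm does not satisfy the assumptions of Ombach and Tarłowski (2012) for any continuous cost function with the minimizers $A^\star$. Nor is it covered by any other theorem whose assumptions imply almost sure convergence to $A^\star$.
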